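\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{{\bf{#1}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newtheorem{remark}{Remark}[section]
\newtheorem{assum}{Assumption}
\newtheorem{defin}{Definition}

\title{The Worst-Case Complexity of the Decentralized Memoryless BFGS Method with Constant Stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines the worst-case complexity of the decentralized memoryless BFGS method (DMBFGS) of Wang, Wu and Zhang with constant stepsize, for smooth strongly convex local functions with large condition number $\kappa_f$. Let $1-\sigma$ be the spectral gap of the mixing matrix. The known iteration bound is at best of order $\kappa_f^4(1-\sigma)^{-2}\log(1/\epsilon)$. We show that suitable parameters achieve the order $\kappa_f^2(1-\sigma)^{-2}\log(1/\epsilon)$, and that no constant stepsize and no eigenvalue safeguard give a better bound in terms of $\kappa_f$ and $\sigma$. The factor $\kappa_f^2$ is necessary on every network, including a single node. The whole product is necessary for a two-node mixing matrix with eigenvalue $-\sigma$. Thus, in the worst case, DMBFGS is slower than plain gradient tracking by a factor of order $\kappa_f$. The main construction gives, for every small stepsize $\alpha$, a function of three variables on which memoryless BFGS converges no faster than $(1-O(\alpha/\kappa_f))^t$.
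\end{abstract}

\begin{keywords}
decentralized optimization, gradient tracking, memoryless BFGS, constant stepsize, lower bound, worst-case complexity
\end{keywords}

\section{INTRODUCTION}
We study the problem
\begin{equation}\label{problem}
\min_{z\in\R^p}\;F(z):=\frac1n\sum_{i=1}^n f_i(z),
\end{equation}
where $f_i$ belongs to node $i$ of a connected undirected network. Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa_f=L/\mu$. The nodes communicate through a mixing matrix with spectral gap $1-\sigma$.

Gradient tracking (GT) solves \eqref{problem} at a linear rate with a constant stepsize \cite{Xu,Nedic}, and its worst case is now well understood. Koloskova et al.\ \cite{KLS} and Alghunaim et al.\ \cite{ACS} analyze its dependence on the spectrum of the mixing matrix. Tian et al.\ \cite{TCX} compute its exact worst-case rate in terms of $\kappa_f$ and $\sigma$, which corresponds to $\Theta(\kappa_f(1-\sigma)^{-2}\log(1/\epsilon))$ iterations for large $\kappa_f$.

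Quasi-Newton variants of GT aim to reduce the dependence on $\kappa_f$. Zhang et al.\ \cite{ZLSL} multiply the tracked gradient by a local matrix with eigenvalues in an interval $[\psi,\Psi]$. Wang, Wu and Zhang \cite{WWZ} obtain this matrix from Shanno's self-scaling memoryless BFGS formula \cite{Shanno}. Their method, DMBFGS, uses the difference of tracked gradients if the resulting eigenvalues lie in a safeguard interval $[l,u]$, and the difference of local gradients otherwise. In their experiments it is less sensitive to $\kappa_f$ than gradient-based methods. However, their guarantee is $O(\kappa_f^2\kappa_H^2(1-\sigma)^{-2}\log(1/\epsilon))$ iterations, where $\kappa_H=\Psi/\psi\ge4\kappa_f$. This is at least quartic in $\kappa_f$, and their improved bound for $\sigma=0$ is at least cubic. Wu and Wang \cite{WW} later combine memoryless BFGS with local updates for nonconvex problems; their tightness example concerns the unscaled scheme.

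Several negative results are known for centralized secant methods. Burdakov et al.\ \cite{BDH} find a cycle of the Barzilai--Borwein method on a strongly convex function. Asl and Overton \cite{AO} show that scaled memoryless BFGS with a line search can fail on a nonsmooth function. Ding et al.\ \cite{Ding} give a lower bound for BFGS with a line search in smooth convex optimization. We know of no earlier lower bound that is superlinear in $\kappa_f$ for DMBFGS, or for constant-stepsize memoryless BFGS on one node.

This paper settles how far the guarantee in \cite{WWZ} can be improved. In the lower bounds below, $L$ is a fixed absolute constant and $\kappa_f$ is sufficiently large.
\begin{itemize}
\item[1.] For every sufficiently small $\alpha$, we construct a function on $\R^3$ on which DMBFGS converges no faster than $(1-O(\alpha/\kappa_f))^t$. This holds on every network and for every safeguard interval. Newton's method with stepsize $\alpha$ has local rate $1-\alpha$, so the curvature information is of no help on this function.
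\item[2.] We show that DMBFGS can fail to converge unless $\alpha=O(1/\kappa_f)$. For a two-node mixing matrix with eigenvalue $-\sigma$, it can fail unless $\alpha=O((1-\sigma)^2/\kappa_f)$. The second restriction comes from the fallback to local gradient differences.
\item[3.] We prove an $O(\kappa_f\kappa_H(1-\sigma)^{-2}\log(1/\epsilon))$ upper bound. With the two results above, it shows that optimally tuned DMBFGS has complexity $\Theta(\kappa_f^2\log(1/\epsilon))$ on each fixed network, and $\Theta(\kappa_f^2(1-\sigma)^{-2}\log(1/\epsilon))$ in the worst case over networks with a given $\sigma$.
\end{itemize}

Two general ideas are borrowed. Prescribing a cyclic or self-similar trajectory and then fitting an objective to it goes back to Powell \cite{Powell} and Dai \cite{Dai}. Showing that each parameter choice is either slow or nonconvergent is the strategy of Goujaud et al.\ \cite{GTD} for the heavy ball method. Their slow instances are quadratics, whereas our slow instance is nonquadratic and takes most of the work.

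Section~2 recalls DMBFGS, proves the upper bound, constructs the examples, and combines them in Theorem~\ref{main}. Section~3 concludes.

\subsection{Notation}
Boldface vectors stack the local vectors, as in $\m{x}=[x_1;\ldots;x_n]$, and $\bar x$ is their average. We write $g_i^t=\nabla f_i(x_i^t)$ and $\m{M}=\frac1n\m{1}_n\m{1}_n\tr\otimes I_p$. The solution of \eqref{problem} is $z^*$. The class of $\mu$-strongly convex functions with $L$-Lipschitz gradient is $\F_{\mu,L}$. Norms are Euclidean, $\rho(\cdot)$ is the spectral radius, and $J$ is the rotation of $\R^2$ by $\pi/2$. An absolute constant depends on no parameter of the problem, the network or the method.

\section{CONSTRUCTION OF EXAMPLES AND COMPLEXITY RESULTS}
We work in the setting of \cite{WWZ}.

\begin{assum}\label{as}
Each $f_i$ belongs to $\F_{\mu,L}$, where $0<\mu\le L$.
\end{assum}

\begin{defin}
A mixing matrix is a symmetric doubly stochastic matrix $\tilde W$ whose entry $\tilde W_{ij}$ is positive exactly when $i=j$ or $i$ and $j$ are adjacent. We set $\m{W}=\tilde W\otimes I_p$, $\sigma=\|\m{W}-\m{M}\|<1$ and $\delta=1-\sigma$.
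\end{defin}

\subsection{Review of DMBFGS}
For $s\tr y>0$, let
\begin{equation}\label{H}
H(s,y)=\frac{s\tr y}{\|y\|^2}I-\frac{sy\tr+ys\tr}{\|y\|^2}+2\frac{ss\tr}{s\tr y}.
\end{equation}
This matrix is positive definite, equals $s/y$ when $p=1$, and satisfies
\begin{equation}\label{scale}
H(as,a'y)=(a/a')H(s,y)\qquad(a,a'>0).
\end{equation}
DMBFGS has parameters $\alpha>0$ and $0<l<u$. It starts with $\m{v}^0=\m{g}^0$ and $\m{H}^0=I$, and iterates
\begin{equation}\label{alg}
\m{x}^{t+1}=\m{W}(\m{x}^t-\alpha\m{H}^t\m{v}^t),\qquad
\m{v}^{t+1}=\m{W}(\m{v}^t+\m{g}^{t+1}-\m{g}^t).
\end{equation}
The matrix $\m{H}^{t+1}$ is block diagonal. Put $s_i^t=x_i^{t+1}-x_i^t$, $\check y_i^t=v_i^{t+1}-v_i^t$ and $\hat y_i^t=g_i^{t+1}-g_i^t$. Its $i$-th block is
\begin{equation}\label{rule}
H_i^{t+1}=\begin{cases}
H(s_i^t,\check y_i^t),&\text{if }(s_i^t)\tr\check y_i^t>0\text{ and }lI\preceq H(s_i^t,\check y_i^t)\preceq uI,\\
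H(s_i^t,\hat y_i^t),&\text{otherwise.}
\end{cases}
\end{equation}
If $s_i^t=0$, we set $H_i^{t+1}=I/L$; this never happens in our examples. It is shown in \cite[Section 2.3]{WWZ} that, under Assumption~\ref{as} and for $t\ge1$,
\begin{equation}\label{bounds}
\psi I\preceq\m{H}^t\preceq\Psi I,\qquad \psi=\min\{l,1/(2L)\},\quad\Psi=\max\{u,2/\mu\}.
\end{equation}

Suppose that all nodes have the same function $f$ and the same initial point $z^0$. By induction, $x_i^t=z^t$ and $v_i^t=\nabla f(z^t)$ for all $i$, so the two cases of \eqref{rule} coincide. For all $\tilde W$, $l$ and $u$, DMBFGS then reduces to $z^1=z^0-\alpha\nabla f(z^0)$ and
\begin{equation}\label{central}
z^{t+1}=z^t-\alpha H\big(z^t-z^{t-1},\nabla f(z^t)-\nabla f(z^{t-1})\big)\nabla f(z^t),\qquad t\ge1.
\end{equation}
Below, ``the iteration \eqref{central}'' includes this first step.

\begin{defin}
Given $\mu,L,\tilde W,\alpha,l,u$, the worst-case rate of DMBFGS is
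\[
R=\sup\;\limsup_{t\to\infty}\|\m{x}^t-\m{1}_n\otimes z^*\|^{1/t},
\]
where the supremum is over all dimensions, all $f_i\in\F_{\mu,L}$ and all $\m{x}^0$.
\end{defin}

When $R$ is close to and less than one, the asymptotic complexity is of order $(1-R)^{-1}\log(1/\epsilon)$. One nonconvergent run implies $R\ge1$.

\subsection{An Improved Upper Bound}
We use the same three errors as \cite{WWZ}. The gain comes from keeping a negative multiple of the squared search direction in the descent inequality.

\begin{theorem}\label{upper}
Suppose Assumption~\ref{as} holds, and let the matrices in \eqref{alg} be symmetric with $0\prec\psi I\preceq\m{H}^t\preceq\Psi I$ for $t\ge1$. If $0<\alpha\le\delta^2/(7L\Psi)$, then
\[
\|\m{x}^t-\m{1}_n\otimes z^*\|^2=O\big((1-\alpha\psi\mu)^t\big).
\]
\end{theorem}
\begin{proof}
Let $t\ge1$, $\m{d}^t=-\m{H}^t\m{v}^t$, and
\[
\mathcal E_t=n(F(\bar x^t)-F(z^*)),\quad \mathcal X_t=\|\m{x}^t-\m{M}\m{x}^t\|^2,\quad \mathcal V_t=\|\m{v}^t-\m{M}\m{v}^t\|^2.
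\]
We have $\|\m{x}^{t+1}-\m{x}^t\|^2\le8\mathcal X_t+2\alpha^2\|\m{d}^t\|^2$. Since $(\sigma a+a')^2\le\sigma a^2+a'^2/\delta$, it follows from \eqref{alg} that
\[
\mathcal X_{t+1}\le\sigma\mathcal X_t+\frac{\alpha^2}{\delta}\|\m{d}^t\|^2,\qquad
\mathcal V_{t+1}\le\sigma\mathcal V_t+\frac{L^2}{\delta}\big(8\mathcal X_t+2\alpha^2\|\m{d}^t\|^2\big).
\]
Let $\m{a}=\m{1}_n\otimes\nabla F(\bar x^t)$. Strong convexity gives $\|\m{a}\|^2\ge2\mu\mathcal E_t$. The invariant $\m{M}\m{v}^t=\m{M}\m{g}^t$ gives $\|\m{a}-\m{v}^t\|^2\le L^2\mathcal X_t+\mathcal V_t$. Moreover,
\[
2\m{a}\tr\m{d}^t=-\m{a}\tr\m{H}^t\m{a}-(\m{v}^t)\tr\m{H}^t\m{v}^t+(\m{a}-\m{v}^t)\tr\m{H}^t(\m{a}-\m{v}^t),
\]
and $(\m{v}^t)\tr\m{H}^t\m{v}^t\ge\|\m{d}^t\|^2/\Psi$. As $\bar x^{t+1}=\bar x^t+\alpha\bar d^t$, the smoothness of $F$ yields
\[
\mathcal E_{t+1}\le(1-\alpha\psi\mu)\mathcal E_t-\frac{\alpha}{2\Psi}(1-\alpha L\Psi)\|\m{d}^t\|^2+\frac{\alpha\Psi}{2}(L^2\mathcal X_t+\mathcal V_t).
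\]
Define $\mathcal S_t=\alpha\Psi(\mathcal V_t/\delta+17L^2\mathcal X_t/\delta^3)$. Adding the three recursions with these weights, we obtain
\begin{align*}
\mathcal E_{t+1}+\mathcal S_{t+1}\le{}&(1-\alpha\psi\mu)\mathcal E_t+(1-\delta/2)\mathcal S_t\\
&-\frac{\alpha}{2\Psi}\Big(1-\alpha L\Psi-\frac{38(\alpha L\Psi)^2}{\delta^4}\Big)\|\m{d}^t\|^2.
\end{align*}
The last bracket is at least $1-1/7-38/49>0$, and $\alpha\psi\mu\le\delta/2$. Hence $\mathcal E_t+\mathcal S_t$ contracts by the factor $1-\alpha\psi\mu$. Finally, $\|\m{x}^t-\m{1}_n\otimes z^*\|^2\le\mathcal X_t+2\mathcal E_t/\mu$.
\end{proof}

\subsection{Nonconvergence for Large Stepsizes}
The first restriction holds on every network. For $\alpha=1$, the four-cycle in its proof is that of \cite{BDH}, up to scaling.

\begin{lemma}\label{cycles}
There are absolute constants $\mu_1,L_1>0$ with the following property. If $0<\mu\le\mu_1$ and $\alpha\ge4\mu$, then the iteration \eqref{central} fails to converge for some univariate $f\in\F_{\mu,L_1}$ and some $z^0$.
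\end{lemma}
\begin{proof}
For $\alpha\ge2$, take $f(z)=z^2/2$. In the two remaining cases we prescribe $f'$ at finitely many points, interpolate linearly, and extend with slope one.

Let $\alpha\le6/5$. The equation $2\gamma-1=\alpha^2\gamma(1-\gamma)$ has a root $\gamma\in(1/2,3/4)$. Put $z_\pm=(1\pm\alpha\gamma)/2$, and let $f'$ be odd with $f'(z_+)=\gamma$ and $f'(z_-)=1-\gamma$. The slopes between the prescribed points are $(1-\gamma)/z_-\in[1/2,10]$ and $\alpha(1-\gamma)\in[\alpha/4,1]$. From $z^0=z_+$ we get $z^1=z_-$ and $z^2=z_--1=-z_+$. The secant slope between $z^1$ and $z^2$ is one, so these two steps repeat with the opposite sign.

Let $6/5\le\alpha\le2$. For $0\le\beta\le1-1/\alpha$, put $g=\beta/(\alpha-\beta)$ and $g'=\alpha(1-\beta)-1$. The function $(1-\beta)(g-g')-\alpha\beta g'$ is negative at the left endpoint and positive at the right endpoint. Its zeros $(\alpha,\beta)$ therefore form a compact set on which $g'>0$, and there is a zero for each $\alpha$. At such a zero, prescribe
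\[
f'(1)=g,\qquad f'(1-\beta)=g',\qquad f'(0)=-1.
\]
The secant slopes along the cycle $1\to1-\beta\to0\to1$ are $\alpha g'/(1-\beta)$, $\alpha$ and $\alpha/(\alpha-\beta)$. They lie between positive absolute constants, and substitution shows that the cycle satisfies \eqref{central}. Multiplying $f$ by $(\alpha-\beta)/\alpha$ makes the first step from $z^0=1$ follow the cycle as well.
\end{proof}

The second restriction uses the mixing matrix
\begin{equation}\label{Wsigma}
W_\sigma=\frac12\begin{bmatrix}1-\sigma&1+\sigma\\1+\sigma&1-\sigma\end{bmatrix},\qquad0\le\sigma<1,
\end{equation}
whose eigenvalues are $1$ and $-\sigma$. A negative eigenvalue is known to limit the stepsize of GT \cite{TCX}. Here the rule \eqref{rule} amplifies that instability: a node with curvature $\mu$ multiplies by $1/\mu$ a tracker that is driven by a node with curvature one.

\begin{lemma}\label{network}
Let $\tilde W=W_\sigma$ with $\sigma\ge3/4$, let $\mu\le1/4$, and let $8\mu\delta^2\le\alpha<4\mu$. There are univariate quadratics $f_1,f_2\in\F_{\mu,1}$ and an initial point for which DMBFGS fails to converge, whatever $l$ and $u$ are.
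\end{lemma}
\begin{proof}
Let $A=\operatorname{diag}(\mu,1)$. We first seek a solution $(\m{x}^t,\m{v}^t)=(-\zeta)^t(\tilde{\m{x}},\tilde{\m{v}})$, with $\zeta\ge1$, of
\begin{equation}\label{linear}
\m{x}^{t+1}=W_\sigma(\m{x}^t-\alpha A^{-1}\m{v}^t),\qquad
\m{v}^{t+1}=W_\sigma\big(\m{v}^t+A(\m{x}^{t+1}-\m{x}^t)\big).
\end{equation}
Put $S=\operatorname{diag}(1,-1)$, $\tilde{\m{x}}=S\hat{\m{x}}$, $\tilde{\m{v}}=-S\hat{\m{v}}$ and $P=-S(W_\sigma+\zeta I)^{-1}W_\sigma S$. Then \eqref{linear} becomes
\begin{equation}\label{perron}
\hat{\m{x}}=\alpha PA^{-1}\hat{\m{v}},\qquad\hat{\m{v}}=(1+\zeta)PA\hat{\m{x}}.
\end{equation}
The diagonal and off-diagonal entries of $P$ are, respectively,
\[
\frac12\Big(\frac{\sigma}{\zeta-\sigma}-\frac1{1+\zeta}\Big)\quad\text{and}\quad\frac12\Big(\frac{\sigma}{\zeta-\sigma}+\frac1{1+\zeta}\Big).
\]
They are positive for $1\le\zeta<\zeta_1:=2\sigma/\delta$.

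Let $Y(\zeta)=\alpha(1+\zeta)PA^{-1}PA$. At $\zeta=1$ we have $P_{12}\ge1/(4\delta)$, so
\[
\rho(Y(1))\ge Y_{22}(1)\ge\frac{\alpha}{8\mu\delta^2}\ge1.
\]
At $\zeta_1$ the diagonal of $P$ vanishes, and $\rho(Y(\zeta_1))=\alpha\delta/(\mu(1+\sigma))<1$. Hence $\rho(Y(\zeta))=1$ for some $\zeta\in[1,\zeta_1)$. By Perron's theorem, \eqref{perron} has a positive solution for this $\zeta$. In particular, $\tilde x_i\tilde v_i<0$ for $i=1,2$.

Now define $f_i(z)=A_{ii}z^2/2+(\tilde v_i-A_{ii}\tilde x_i)z$ and
\[
\m{x}^0=\tilde{\m{x}}+[\omega;0],\qquad\omega=-\frac{\alpha(1-\mu)}{\mu(1-\alpha\mu)}\tilde v_1.
\]
Then $\m{v}^0=\tilde{\m{v}}+[\mu\omega;0]$ and $\m{x}^0-\alpha\m{v}^0=\tilde{\m{x}}-\alpha A^{-1}\tilde{\m{v}}$. So the first step of DMBFGS gives $(\m{x}^1,\m{v}^1)=-\zeta(\tilde{\m{x}},\tilde{\m{v}})$.

The number $\omega$ has the sign of $\tilde x_1$, and $|\mu\omega|\le|\tilde v_1|$ because $\alpha\le1$. Hence $s_1^0\check y_1^0<0$. Every other pair along the solution of \eqref{linear} satisfies $s_i^t\check y_i^t=(1+\zeta)^2\zeta^{2t}\tilde x_i\tilde v_i<0$. By induction, \eqref{rule} always selects $\hat y_i^t$, so $\m{H}^t=A^{-1}$ and $\m{x}^t=(-\zeta)^t\tilde{\m{x}}$ for all $t\ge1$.
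\end{proof}

\subsection{Slow Convergence for Small Stepsizes}
Write $\R^3=\R\times\R^2$, and fix
\[
c=(6,0)\in\R^2,\qquad b=(1,c)\in\R^3.
\]
For small $\alpha$, the gradient hardly changes during a bounded number of steps. We therefore first study the recursion with the gradient frozen at $b$,
\[
d_{t+1}=-H\big(d_t,(0,E_t)\big)b,\qquad E_t\in\R^2.
\]
Here $\alpha d_t$ stands for the step and $\alpha(0,E_t)$ for the gradient difference. The first coordinate has no curvature, so an effective method would take longer and longer steps along it. We shall instead find a periodic solution whose gradient differences come from a convex function. We choose its directions first and its step lengths second, and then perturb it into an exact trajectory of \eqref{central}.

\subsubsection{Steering the search direction}
We represent directions as $(-1,q)$, where $q$ belongs to
\[
\D=\{q\in\R^2:\ q\ne0,\ e(q)>0\},\qquad e(q):=1-c\tr q.
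\]
For $q\in\D$ and a \emph{control} $\xi\in\R$, put
\[
r=r(q,\xi)=\frac{q+\xi Jq}{\|q\|^2},\qquad B=(r-c)\tr(2r-c).
\]
As $\xi$ varies, $r$ runs over the line $q\tr r=1$. The vectors $s=(-1,q)$ and $y=(0,r-c)$ satisfy $s\tr y=-s\tr b=e$, where $e=e(q)$. So \eqref{H} gives $-H(s,y)b=\big(Bs-e\,(1,r)\big)/\|y\|^2$. When $B+e>0$, this reads
\begin{equation}\label{T}
-H(s,y)b=m\cdot(-1,T),\qquad m=\frac{B+e}{\|r-c\|^2},\qquad T=q-\frac{e\,(q+r)}{B+e}.
\end{equation}
We write $m(q,\xi)$ and $T(q,\xi)$, and call the step from $q$ to $T$ \emph{admissible} if $B+e>0$ and $T\ne0$. In that case $T\in\D$, because $m\,e(T)=b\tr H(s,y)b>0$.

Large controls give small moves. For $\xi=1/\eta$, the quantity $\Delta=\eta^2\|q\|^2(B+e)$ is a polynomial in $(q,\eta)$ that equals $2$ at $\eta=0$, and
\begin{equation}\label{small}
T(q,1/\eta)=q-\frac{e}{\Delta}\Big(\eta Jq+\eta^2(1+\|q\|^2)q\Big).
\end{equation}
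This map extends smoothly to $\eta=0$, where it is the identity. The step is admissible for small $\eta\neq0$, locally uniformly in $q$. It changes the polar angle and $\log\|q\|$ by
\begin{equation}\label{polar}
-\frac e2\eta+O(\eta^2)\quad\text{and}\quad-K\eta^2+O(\eta^3),\qquad K=\frac e8\big(4+4\|q\|^2-e\big),
\end{equation}
respectively. We have $K>0$, since $4+4\|q\|^2-e\ge3-6\|q\|+4\|q\|^2>0$.

The next proof follows a standard pattern of control theory, in which approximate reachability is made exact by a rank condition.

\begin{lemma}\label{steer}
Let $q,q'\in\D$ with $\|q\|\ge1$. There is a finite sequence of at least two admissible steps from $q$ to $q'$ such that the derivative of its endpoint with respect to the last two controls is nonsingular.
\end{lemma}
\begin{proof}
Let $\Omega$ be the closure in $\D$ of the set of points reachable from $q$. For a fixed control, admissibility is an open condition and $T$ is continuous. Hence $\Omega$ is invariant under admissible steps. We first show that $\Omega=\D$.

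By \eqref{small}, a step with small $\eta$ of either sign is, up to $O(\eta^2)$, an Euler step of length $\eta$ for the vector field $w\mapsto-e(w)Jw/2$. The orbits of this field in $\D$ are the arcs or circles $\{w\in\D:\|w\|=\varrho\}$. By the convergence of Euler's method, $\Omega$ contains every such orbit that it meets. Let $\mathcal I$ be the set of their radii. It is closed in $(0,\infty)$, because $\varrho\in\mathcal I$ exactly when $(0,\varrho)\in\Omega$. By \eqref{polar}, every point of $\mathcal I$ has a left neighborhood in $\mathcal I$.

The set $\mathcal I$ is also unbounded. Indeed, at the point $(0,\varrho)$ with $\varrho=\|q\|\ge1$, we have $e=1$ and $r=(r_1,1/\varrho)$ with $r_1$ arbitrary. Then
\[
B+e=(r_1-6)(2r_1-6)+2/\varrho^2+1
\]
is negative at $r_1=9/2$. As $r_1$ decreases to the larger root of this quadratic, \eqref{T} gives admissible steps with $\|T\|\to\infty$. If some $\varrho'>0$ were missing from $\mathcal I$, the least element of $\mathcal I$ above $\varrho'$ would have no left neighborhood in $\mathcal I$. Therefore $\Omega=\D$.

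Now consider two steps with controls $1/\eta_1$ and $1/\eta_2$, starting near $q'$. By \eqref{polar}, in the coordinates (angle, log radius), the Jacobian determinant of the endpoint with respect to $(\eta_1,\eta_2)$ is
\[
eK(\eta_2-\eta_1)+O(\eta_1^2+\eta_2^2),
\]
uniformly in the starting point. Fix a small $\eta_2=-\eta_1\ne0$, so that this determinant is nonzero. The two-step map is $C^1$-close to the identity, so it sends some point $q''$ near $q'$ to $q'$. By the implicit function theorem, every point close enough to $q''$ is sent to $q'$ by nearby controls, with nonsingular Jacobian. Since $\Omega=\D$, one of these points is reachable from $q$.
\end{proof}

\subsubsection{A periodic solution with convex data}
Given $\tau_t>0$, $q_t\in\D$ and $E_t\in\R^2$, we write
\[
d_t=\tau_t(-1,q_t),\qquad X_t=\sum_{0\le j<t}\tau_jq_j,\qquad G_t=\sum_{0\le j<t}E_j.
\]

\begin{lemma}\label{periodic}
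There are an integer $N$ and an $N$-periodic sequence $(\tau_t,q_t,E_t)$, with $q_t\tr E_t>0$, that has the following properties.
\begin{itemize}
\item[(i)] It solves
\begin{equation}\label{frozen}
d_{t+1}=-H(d_t,(0,E_t))b\quad(0\le t<N),\qquad X_N=G_N=0,\qquad q_0=-c.
\end{equation}
\item[(ii)] At this solution, the Jacobian of \eqref{frozen}, where $d_N=d_0$, with respect to $(\tau_t,q_t,E_t)_{0\le t<N}$ has full row rank.
\item[(iii)] There are numbers $\pi_0,\ldots,\pi_{N-1}$ such that $\pi_i+G_i\tr X_i>\pi_j+G_j\tr X_i$ whenever $i\ne j$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Directions.} Let $a_{1},a_2=(1/10,\pm\sqrt{399}/10)$, $a_3=(-2,0)$ and $\omega=(10,10,1)$. The points $a_k$ lie in $\D$, have norm $2$, span $\R^2$, and satisfy $\sum_k\omega_ka_k=0$. At $a_k$, choose the control for which $r-c=e(a_k)a_k/4$. With $e=e(a_k)\le13$, we get
\[
B=\frac{e(e+1)}4>0,\qquad T=a_k':=\frac{a_k-4c}{e+5},\qquad\|a_k'\|\ge\frac{22}{18}>1.
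\]
Use Lemma~\ref{steer} to join $-c$ to $a_1$, $a_1'$ to $a_2$, $a_2'$ to $a_3$, and $a_3'$ to $-c$. This gives an $N$-periodic admissible sequence $(q_t,\xi_t)$ with $q_0=-c$. Denote by $t_1<t_2<t_3$ the times of the steps $a_k\to a_k'$, and put $t_4=t_1+N$. Then $t_{k+1}-t_k\ge3$. Write $r_t=r(q_t,\xi_t)$ and $m_t=m(q_t,\xi_t)$.

\emph{Lengths.} For any positive periodic sequence $\tau_t$, the choice
\begin{equation}\label{E}
E_t=\frac{m_t\tau_t}{\tau_{t+1}}(r_t-c)
\end{equation}
satisfies $q_t\tr E_t>0$. By \eqref{scale} and \eqref{T}, it also satisfies the first equations in \eqref{frozen}. We now make the three steps $t_k$ dominate all the others. Let $n_j=\sum_{i=0}^{j-1}(N-i)$. For parameters $\theta,A_k,A_k'>0$, set
\[
\tau_{t_k}=A_k,\qquad\tau_{t_k+1}=\frac{m_{t_k}e(a_k)A_k}{4A_k'}\,\theta^N,\qquad\tau_{t_k+j}=\theta^{n_j}\quad(2\le j<t_{k+1}-t_k).
\]
Write $D_t=\tau_tq_t$ and $\hat E_t=\theta^NE_t$. Then $D_{t_k}=A_ka_k$ and $\hat E_{t_k}=A_k'a_k$. The vector $D_{t_k+j}$ is $\theta^{n_j}$ times a nonzero vector independent of $\theta$. The same holds for $\hat E_{t_k+j}$ with the power $\theta^j$, except at the last index $j=t_{k+1}-t_k-1$, where the power is $\theta^{N+n_j}$. Thus the exponents of $\theta$ in both $D_t$ and $\hat E_t$ increase strictly along each block $t_k\le t<t_{k+1}$.

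The equations $\sum_tD_t=\sum_t\hat E_t=0$, with sums over one period, are smooth in $(A,A',\theta)$. At $\theta=0$ they read $\sum_kA_ka_k=\sum_kA_k'a_k=0$. They are solved there by $A=A'=\omega$, and have rank four in $(A,A')$. So for small $\theta>0$ they have a solution that tends to $(\omega,\omega)$ as $\theta\to0$, at which the rank is still four. This proves (i).

\emph{Rank.} Given $q_t\in\D$, the formula $E_t=\beta_t(r(q_t,\xi_t)-c)$ defines smooth coordinates $(\beta_t,\xi_t)\in(0,\infty)\times\R$ on the half-plane $q_t\tr E_t>0$. In these coordinates, \eqref{frozen} splits into two groups:
\begin{align}
&q_0=-c,\qquad q_{t+1}=T(q_t,\xi_t)\quad(0\le t<N),\label{group1}\\
&\tau_{t+1}=m(q_t,\xi_t)\tau_t/\beta_t\quad(0\le t<N),\qquad X_N=G_N=0.\label{group2}
\end{align}
The group \eqref{group1} involves only $(q,\xi)$. Its linearization is solvable for any right-hand side: the variations of $q_0,\ldots,q_{N-1}$ are determined successively, and the last equation is met by varying $\xi_{N-2}$ and $\xi_{N-1}$, by Lemma~\ref{steer}. For fixed $(q,\xi)$, the first equations in \eqref{group2} determine $\beta$ and give \eqref{E}. The remaining four then have full rank in $\tau$, as shown above. The Jacobian is thus block triangular with surjective diagonal blocks, which proves (ii).

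\emph{Convexity.} Put $\hat G_t=\theta^NG_t$, and call $\{t_k+1,\ldots,t_{k+1}\}$ the $k$-th cluster. As $\theta\to0$, both $X_t$ and $\hat G_t$ converge on this cluster to the same point $P_k$. The three points $P_k$ are the distinct vertices of a triangle with sides $\omega_ka_k$. Define $h_{t_k+1}=\|P_k\|^2/2$, and continue inside the cluster by
\[
h_{t+1}=h_t+\tfrac12(\hat G_t+\hat G_{t+1})\tr D_t.
\]
Let $\Delta_{ij}=h_i-h_j-\hat G_j\tr(X_i-X_j)$. If $i$ and $j$ lie in different clusters $k$ and $k'$, then $\Delta_{ij}\to\|P_k-P_{k'}\|^2/2>0$. If $i<j$ lie in the same cluster, then
\begin{align*}
\Delta_{ji}&=\frac12\sum_{i\le t<j}\hat E_t\tr D_t+\sum_{i\le t'<t<j}\hat E_{t'}\tr D_t,\\
\Delta_{ij}&=\frac12\sum_{i\le t<j}\hat E_t\tr D_t+\sum_{i\le t<t'<j}\hat E_{t'}\tr D_t.
\end{align*}
In both expressions, the positive term $\hat E_i\tr D_i/2$ has a strictly smaller exponent of $\theta$ than every other term. Hence $\Delta_{ij}>0$ for all $i\ne j$ when $\theta$ is small. Fix such a $\theta$. Then (iii) holds with $\pi_t=\theta^{-N}h_t-G_t\tr X_t$, where indices are taken modulo $N$.
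\end{proof}

\subsubsection{The objective function}
We fix the solution in Lemma~\ref{periodic}. All quantities determined by it are absolute constants.

\begin{theorem}\label{slow}
There are absolute constants $\epsilon_0,L_2,C_0>0$, with $C_0\epsilon_0^2<1$, such that the following holds. For all $\alpha,\mu\in(0,\epsilon_0]$, there are $f\in\F_{\mu,L_2}$ on $\R^3$ with minimizer $0$, and a point $z^0\ne0$, for which the iteration \eqref{central} satisfies
\[
\|z^t\|\ge(1-C_0\alpha\mu)^t\|z^0\|\qquad\text{for all }t\ge0.
\]
\end{theorem}
\begin{proof}
Mark the solution in Lemma~\ref{periodic} with a star. We build $f$ for every nearby value of the unknowns $(\tau_t,q_t,E_t)_{0\le t<N}$, and then choose these unknowns.

\emph{A convex function on the plane.} Add one large constant to all the numbers $\pi_t$. By (iii), the maximum
\[
\max\Big\{\tfrac12\|w\|^2,\ \max_{0\le t<N}(\pi_t+G_t\tr w)\Big\},\qquad w\in\R^2,
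\]
then equals $\pi_t+G_t\tr w$ on a fixed ball about $X_t^*$, for all $G$ near $G^*$. It equals $\|w\|^2/2$ outside a fixed compact set. Convolve it with a fixed smooth radial probability density of small support. Convolution preserves affine functions and adds a constant to $\|w\|^2/2$. Subtract this constant from the result and from every $\pi_t$.

We obtain a smooth convex function $\|w\|^2/2+\chi(w)$ that equals $\pi_t+G_t\tr w$ on a fixed open ball $U_t$ about $X_t^*$. The support of $\chi$ and its $C^2$ norm are bounded uniformly for $G$ near $G^*$.

\emph{A homogeneous function on $\R^3$.} Define
\[
\Phi(a,w)=\begin{cases}\|w\|^2/2+a^2\chi(w/a),&a>0,\\ \|w\|^2/2,&a\le0.\end{cases}
\]
This function is positively homogeneous of degree two, smooth away from the origin, and $C^1$ everywhere. Away from the origin, $\nabla^2_{ww}\Phi\succeq0$ and $\|\nabla^2\Phi\|\le C_1$ for an absolute constant $C_1$. Also,
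\begin{equation}\label{local}
\Phi(a,w)=\pi_ta^2+aG_t\tr w\qquad\text{when }a>0\text{ and }w/a\in U_t.
\end{equation}
For $z=(\zeta,w)$, let $Q$ be the positive definite matrix with $z\tr Qz=(\zeta+c\tr w)^2+\|w\|^2$. Its first column is $b$. For $\alpha,\nu\in(0,1]$, set
\begin{equation}\label{f}
f(z)=\frac\nu2z\tr Qz+\Phi(\alpha\nu\zeta,w).
\end{equation}
The Hessian of the second term differs from $\operatorname{diag}(0,\nabla^2_{ww}\Phi)$ by at most $2C_1\alpha\nu$ in norm. Hence, for $\alpha\le\lambda_{\min}(Q)/(4C_1)$,
\begin{equation}\label{hess}
\tfrac12\nu\lambda_{\min}(Q)I\preceq\nabla^2f(z)\preceq(\|Q\|+C_1)I\qquad(z\ne0).
\end{equation}
By continuity of $\nabla f$, these are global strong convexity and smoothness bounds. By homogeneity, the minimizer is $0$.

\emph{One period of the trajectory.} Put $\pi_N=\pi_0$ and, for $0\le t\le N$,
\begin{gather*}
Z_t=\sum_{j<t}d_j,\qquad\lambda_t=1-\alpha\nu\sum_{j<t}\tau_j,\qquad z^t=(1/\nu,0)+\alpha Z_t=(\lambda_t/\nu,\ \alpha X_t),\\
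\Gamma_t=\nu QZ_t+\big(\alpha\nu(2\pi_t\lambda_t+G_t\tr X_t),\ \lambda_tG_t\big).
\end{gather*}
With $d_N:=\lambda_Nd_0$, consider the system
\begin{equation}\label{exact}
\begin{gathered}
d_{t+1}=-H(d_t,\Gamma_{t+1}-\Gamma_t)(b+\alpha\Gamma_{t+1})\quad(0\le t<N),\\
X_N=G_N=0,\qquad q_0=-c/(1+2\pi_0\alpha^2\nu).
\end{gathered}
\end{equation}
Near the starred solution and $(\alpha,\nu)=(0,0)$, it is smooth in the unknowns and in $(\alpha,\nu)$. At $\alpha=\nu=0$ it is \eqref{frozen}. By (ii) and the implicit function theorem, it has a solution for all sufficiently small $(\alpha,\nu)$, which tends to the starred one as $(\alpha,\nu)\to0$.

Use this solution in \eqref{f}. For small $\alpha,\nu>0$ we have $X_t/\lambda_t\in U_t$, where $U_N=U_0$. So \eqref{local} gives
\[
\nabla f(z^t)=b+\alpha\Gamma_t,\qquad0\le t\le N.
\]

\emph{The whole trajectory.} Since $X_N=0$, we have $z^N=\lambda_Nz^0$. Extend the sequence by $z^{t+N}=\lambda_Nz^t$. By \eqref{scale} and \eqref{exact}, it satisfies \eqref{central} for $1\le t\le N$. Since $\nabla f$ is positively homogeneous of degree one, it satisfies \eqref{central} for all $t\ge1$.

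For the first step, note that $\nabla f(z^0)=(1+2\pi_0\alpha^2\nu,\,c)$. The last equation in \eqref{exact} gives
\[
d_0=-\gamma\nabla f(z^0),\qquad\gamma=\frac{\tau_0}{1+2\pi_0\alpha^2\nu}.
\]
Replace $f$ by $\gamma f$. Then $z^1=z^0-\alpha\nabla f(z^0)$, and the later steps are unchanged by \eqref{scale}. The number $\gamma$ lies between positive absolute constants. So \eqref{hess} gives $f\in\F_{\nu/C_2,L_2}$ with absolute constants $C_2$ and $L_2$. We take $\nu=C_2\mu$.

Finally, for $t=jN+i$ with $0\le i<N$, the first coordinate of $z^t$ is $\lambda_N^j\lambda_i/\nu\ge\lambda_N^t\|z^0\|$. Moreover, $\lambda_N\ge1-C_0\alpha\mu$ with $C_0=2C_2\sum_{t<N}\tau_t^*$. Choosing $\epsilon_0$ small enough completes the proof.
\end{proof}

\subsection{Worst-Case Complexity of DMBFGS}
We can now combine the preceding results.

\begin{theorem}\label{main}
Suppose Assumption~\ref{as} holds.
\begin{itemize}
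\item[(a)] For every mixing matrix, if $[l,u]\subset[1/(2L),2/\mu]$ and $\alpha=(1-\sigma)^2/(14\kappa_f)$, then
\[
R\le1-\frac{(1-\sigma)^2}{56\,\kappa_f^2}.
\]
\end{itemize}
Conversely, there are absolute constants $L_0,\kappa_0,C>0$ such that the following hold for $L=L_0$, all $\kappa_f\ge\kappa_0$, all $\alpha>0$ and all $0<l<u$.
\begin{itemize}
\item[(b)] For every mixing matrix, $R\ge1-C/\kappa_f^2$.
\item[(c)] For every $\sigma\in[0,1)$ and the mixing matrix $W_\sigma$ in \eqref{Wsigma},
\[
R\ge1-\frac{C(1-\sigma)^2}{\kappa_f^2}.
\]
\end{itemize}
Both lower bounds are witnessed by problems with $p\le3$.
\end{theorem}
\begin{proof}
For (a), apply Theorem~\ref{upper} with $\psi=1/(2L)$ and $\Psi=2/\mu$, as given by \eqref{bounds}. It yields $R^2\le1-\delta^2/(28\kappa_f^2)$.

For the lower bounds, let $L_0=\max\{1,L_1,L_2\}$ and $C=64C_0L_0^2$. Choose $\kappa_0$ so large that $\mu=L_0/\kappa_f\le\min\{\mu_1,1/4,\epsilon_0/64\}$. Recall that every trajectory of \eqref{central} is a trajectory of DMBFGS, for all $\tilde W$, $l$ and $u$.

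If $\alpha\ge4\mu$, Lemma~\ref{cycles} gives $R\ge1$. Otherwise, Theorem~\ref{slow} gives $R\ge1-4C_0\mu^2$. This proves (b).

Let $\tilde W=W_\sigma$, and suppose first that $\alpha\ge64\mu\delta^2$. If $\alpha\ge4\mu$, then $R\ge1$ as before. If $\alpha<4\mu$, then $\delta<1/4$, and $R\ge1$ by Lemma~\ref{network}. In the remaining case $\alpha<64\mu\delta^2$, Theorem~\ref{slow} gives $R\ge1-64C_0\mu^2\delta^2$. This proves (c).
\end{proof}

\begin{remark}
Some consequences and restrictions should be noted.
\begin{itemize}
\item[(a)] The lower bounds allow $\alpha$, $l$ and $u$ to depend on $\mu$, $L$ and the network. We fix $L=L_0$ because the initial matrix $\m{H}^0=I$ is not invariant under scaling of the objective. One value of $L$ suffices to exclude any better guarantee in terms of $\kappa_f$ and $\sigma$. By scaling, the same lower bounds hold for every $L$ if $\m{H}^0=(L_0/L)I$.
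\item[(b)] The stepsize range in Theorem~\ref{upper} is of sharp order when $u\le2/\mu$. In the setting of Theorem~\ref{main}(c), every run converges if $\alpha\le(1-\sigma)^2/(14\kappa_f)$, and some run fails for each $\alpha\ge64L_0(1-\sigma)^2/\kappa_f$.
\item[(c)] With $\m{H}^t=I$, Theorem~\ref{upper} recovers the order $\kappa_f(1-\sigma)^{-2}\log(1/\epsilon)$ of plain GT \cite{TCX}. So on each fixed network, the memoryless BFGS matrices increase the worst-case complexity by a factor of order $\kappa_f$.
\item[(d)] Theorem~\ref{main}(c) also holds for the complete bipartite graph $K_{k,k}$, $k\ge2$, with the Metropolis weights used in \cite{WWZ}. Here $\sigma=(k-1)/(k+1)$, and the mixing matrix acts as $W_\sigma$ on vectors that are constant on each side. The complexity is therefore $\Theta(n^2\kappa_f^2\log(1/\epsilon))$ on a graph of diameter two.
\end{itemize}
\end{remark}

\section{CONCLUSIONS}
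For large $\kappa_f$, the iteration bound for DMBFGS with constant stepsize can be lowered to order $\kappa_f^2(1-\sigma)^{-2}\log(1/\epsilon)$, and no further in terms of $\kappa_f$ and $\sigma$. Two effects multiply. Long quasi-Newton steps force $\alpha=O((1-\sigma)^2/\kappa_f)$, and with such a stepsize the method can still advance along a flat direction at only the speed of a gradient step of length $\alpha/L$.

These are worst-case statements. The slow example uses a special initial point and an objective that need not be twice differentiable at its minimizer, and its constants are not explicit. It does not conflict with the experiments in \cite{WWZ}. For positive semidefinite mixing matrices we have determined the exponent of $\kappa_f$, but not that of $1-\sigma$. Variable stepsizes and line searches are not covered.

\end{document}
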